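# On the Exact False-Positive Limit of Learning with a Core-Margin and a Class-Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Asymmetric Support Vector Machine (ASVM) enlarges a core-margin $\rho$ together with the usual class-margin $\gamma$ in order to avoid false positives. In this paper, we ask how low a false-positive rate these two margins can guarantee, over all learning algorithms and in unrestricted dimension. When positive instances are plentiful, we give the exact answer for every number $m$ of negative instances. The margins enter only through the integer $n=\lfloor(1-\rho)^2/\gamma^2\rfloor$, and for $m+1\ge n$ the minimax false-positive rate is $n\,m^m/(m+1)^{m+1}$. It is zero if and only if $\rho+\gamma>1$. We also give a polynomial-time learner that raises at most $n$ false alarms against adversarial negatives, which is optimal. Finally, we show that the ASVM objective is the quantity that controls $n$. Whenever its weight vector has norm above one, the ASVM obeys a distribution-free bound in which no margin appears.

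**Index Terms**—Support Vector Machine, low false-positive learning, core-margin, minimax rate, missing mass

## 1 Introduction

In many detection tasks, the class that must not be misclassified is also the class that is hard to collect. A spam filter can be given any amount of spam, while legitimate mail is private and changes over time. The user of such a filter wants to know how many legitimate messages must be supplied before a tolerance on the false-positive rate can be promised.

Wu, Lin, Chien, Chen, and Chen [18] proposed the Asymmetric Support Vector Machine (ASVM) for learning under such a tolerance. Besides the class-margin $\gamma$ between the two classes, it maximizes the core-margin $\rho$ between the origin and the positive class. Their generalization bound, however, involves only $\gamma$. It does not say what the core-margin is worth, or why a weighted sum of the two margins should be maximized.

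In this paper, we determine what the two margins are worth. Let the patterns be unit vectors, as they are under the Gaussian kernel, and put

$$n=\left\lfloor\frac{(1-\rho)^2}{\gamma^2}\right\rfloor. \tag{1}$$

Consider a learner that has many positives and $m$ negatives, and must detect nearly all future positives. We show that the least expected false-positive rate it can guarantee is

$$\frac{n}{m+1}\Big(1-\frac1{m+1}\Big)^m\ \text{ if } n\le m+1,\qquad \Big(1-\frac1n\Big)^m\ \text{ otherwise.} \tag{2}$$

Moreover, for each integer $k\ge1$,

$$n<k\iff \rho+\sqrt k\,\gamma>1. \tag{3}$$

The sum on the right is what the ASVM maximizes when the ratio of its two parameters is $\sqrt k$.

The margin bounds known to us fix a learning rate at best up to a constant factor, whereas (2) is an equality at every $m$. We make four contributions. First, we prove (2), and extend it to negative outliers and to every true-positive level. Second, we give an efficient learner that raises at most $n$ false alarms however the negatives are chosen. Third, we show that the ASVM attains the order $(n+1)/m$, and that its guarantee can be read off the norm of its weight vector. Finally, we show that for a fixed kernel, thresholding and parameter tuning of the standard SVM have no such guarantee.

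Section 2 reviews earlier work and the ASVM. Section 3 formulates the problem and proves the lower bound, and Section 4 proves the matching upper bound. Section 5 compares efficient methods with this limit, and Section 6 concludes.

## 2 Preliminaries

We first place the question among known results, and then recall the facts about the ASVM that we need.

### 2.1 Related Works

The closest result is Theorem 5 of [18]. It bounds the false-positive probability by the portion of negative outliers plus a term that is, up to logarithms, of order $1/(\gamma\sqrt L)$ for $L$ training instances. Sharper results concern the total error. Vapnik and Chapelle [15] gave leave-one-out bounds, and Grønlund et al. [7] gave nearly matching upper and lower margin bounds. Hanneke and Kontorovich [8] proved that the homogeneous hard-margin SVM on separable unit vectors has error $O((\gamma^{-2}+\log(1/\delta))/L)$ with probability $1-\delta$. None of these bounds involves a core-margin.

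Raising the kernel to a power near $1/(1-\rho)$ produces a single margin of order $\min\{1,\gamma/(1-\rho)\}$. Hence the order of magnitude of $n$ can be anticipated from these works. The exact rate, the threshold (3), and the guarantee for the ASVM with its own kernel do not follow in this way.

Neyman–Pearson classification [13], [14] constrains one type of error and minimizes the other. Learning without negatives goes back to Natarajan [11], and its proper version was characterized by Ben-David et al. [2]. Ashlagi et al. [1] considered positives within distance $r$ of a center and negatives beyond distance $r'$, and showed that $r'>3r$ gives learnability in every metric space. In those terms, our condition $\rho+\gamma>1$ reads $r'>\sqrt2\,r$, and it governs the stronger requirement of no false positives. Wu and Ye [17] proposed a machine based on two such concentric balls.

Several of our tools are borrowed. Expression (2) is an expected missing mass, whose extremal distributions were studied by Berend and Kontorovich [3]. The regular simplex is the usual extremal configuration for margins [9]. We also use the independent-set argument of Caro [4] and Wei [16], the perceptron potential of Novikoff [12], the descent step of Gilbert [6], and a trace-decrement argument familiar from randomly pivoted Cholesky factorization [5].

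### 2.2 Asymmetric Support Vector Machines

We assume $k(x,x)=1$ and identify each pattern with its image on the unit sphere of a separable, infinite-dimensional Hilbert space. Given positives $x_1,\dots,x_\ell$, negatives $y_1,\dots,y_m$, and parameters $\mu,\tau>0$, put $L=\ell+m$, $\kappa=\mu/\tau$, and $U=1/(\tau L)$. We assume $\mu L<m$ and $(\mu+\tau)L<\ell$. The ASVM solves

$$\min\ \tfrac12\|w\|^2-\rho_w-\kappa\gamma_w+U\sum_i(\rho_w-\langle w,x_i\rangle)_++U\sum_j(\langle w,y_j\rangle-\theta_w)_+ \tag{4}$$

over $w$, $\rho_w$, and $\gamma_w\ge0$, where $\theta_w=\rho_w-\gamma_w$. It flags $x$ as positive when $\langle w,x\rangle\ge\rho_w-\gamma_w/2$. Its core-margin is $\rho_w/\|w\|$ and its class-margin is $\gamma_w/\|w\|$.

The dual problem minimizes the norm of

$$w=\sum_i a_ix_i-\sum_j b_jy_j,\qquad 0\le a_i,b_j\le U,\quad \sum_i a_i-\sum_j b_j=1,\quad \sum_j b_j\ge\kappa. \tag{5}$$

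Dropping the constraint $\gamma_w\ge0$ gives the *relaxed* problem, whose dual has $\sum_jb_j=\kappa$. In both problems, an instance with positive slack has weight $U$, and an instance that strictly satisfies its margin constraint has weight $0$. The optimal value is $-\|w\|^2/2$, so

$$\|w\|^2\le\rho_w+\kappa\gamma_w. \tag{6}$$

Equality holds when there are no slacks. In that case, $\|w\|$ is the core-margin plus $\kappa$ times the class-margin.

## 3 The False-Positive Limit

In this section, we define the best achievable false-positive rate and bound it from below.

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $D_+$, $D_-$ | the distributions of the positive and negative classes |
| $\ell$, $m$ | the numbers of positive and negative training instances |
| $\rho$, $\gamma$ | the core-margin and class-margin, $0<\gamma<\rho<1$ |
| $\nu$ | the allowed portion of outliers among negatives, $0\le\nu<1$ |
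| $n$ | the integer in (1) |
| $\Delta$ | $(n+1)\gamma^2-(1-\rho)^2$, which lies in $(0,\gamma^2]$ |
| $h(x)$ | the probability that classifier $h$ flags $x$ |
| $\mathrm{fa}(h)$, $\mathrm{tp}(h)$ | the rates $\int h\,dD_-$ and $\int h\,dD_+$ |
| $\mathrm{miss}(h)$ | $1-\mathrm{tp}(h)$ |

### 3.2 A Minimax Formulation

Let $\mathcal P(\rho,\gamma,\nu)$ consist of the pairs $(D_+,D_-)$ for which some $u$ with $\|u\|\le1$ satisfies

$$D_+\{x:\langle u,x\rangle\ge\rho\}=1,\qquad D_-\{y:\langle u,y\rangle>\rho-\gamma\}\le\nu. \tag{7}$$

A learner receives $\ell$ positives and $m$ negatives, all drawn independently, and returns a classifier $h$. It may be randomized, and $h$ need not be linear.

For $0<\pi\le1$ and $\beta>0$, a learner *detects at level* $(\pi,\beta)$ if $E(\pi-\mathrm{tp}(h))_+\le\beta$ for every pair in the class. For $\pi=1$, this says that $E\,\mathrm{miss}(h)\le\beta$. Define

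$$\mathrm{fa}^*(\ell,m,\pi,\beta)=\inf\ \sup_{\mathcal P(\rho,\gamma,\nu)}E\,\mathrm{fa}(h),$$

where the infimum is over these learners. Put

$$\Psi=\nu+n\sigma(1-\sigma)^m,\qquad \sigma=\min\Big\{\frac{1-\nu}{n},\frac1{m+1}\Big\}, \tag{8}$$

with $\sigma=0$ when $n=0$. For $\nu=0$, this is (2). Theorems 1 and 5 together give our main result: for every $m\ge0$,

$$\boxed{\ \lim_{\beta\to0}\ \lim_{\ell\to\infty}\ \mathrm{fa}^*(\ell,m,\pi,\beta)=\pi\Psi.\ } \tag{9}$$

**Theorem 1.** *For all $\ell,m,\pi,\beta$, we have $\mathrm{fa}^*(\ell,m,\pi,\beta)\ge\pi\Psi-\beta$.*

**Proof.** Take $N$ large and orthonormal vectors $e_0,\dots,e_{N+1}$. For $1\le i\le N$ and an $n$-element set $J\subset\{1,\dots,N\}$, put

$$v_i=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i,\qquad u_J=\sqrt\rho\,e_0-\frac{\gamma}{\sqrt{1-\rho}}\sum_{j\in J}e_j.$$

Then $\|u_J\|^2=\rho+n\gamma^2/(1-\rho)\le1$. The product $\langle u_J,v_i\rangle$ equals $\rho-\gamma$ for $i\in J$ and $\rho$ otherwise. Let $D_+$ be uniform on $\{v_i:i\notin J\}$, and let

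$$D_-=\nu D_++\sigma\sum_{j\in J}\delta_{v_j}+(1-\nu-n\sigma)\,\delta_{e_{N+1}}.$$

This pair satisfies (7).

Choose $J$ uniformly at random. Condition on the sample, on the learner's coins, and on the mixture component that produced each negative. Let $I$ be the set of indices $i$ for which $v_i$ is absent from the sample. All sets $J$ consistent with this information have the same likelihood. Hence $J\cap I$ is a uniformly random subset of $I$ of a known size $Z$. Unconditionally, $EZ=n(1-\sigma)^m$.

Let $\varphi$ be the average of $h(v_i)$ over $I$. Comparing both $\varphi$ and $\mathrm{tp}(h)$ with the average over all $N$ indices gives $|\varphi-\mathrm{tp}(h)|\le\eta$, where $\eta=(\ell+m+n)/N$. Since $0\le\nu+\sigma Z\le1$,

$$E\,\mathrm{fa}(h)\ge E[\nu\,\mathrm{tp}(h)+\sigma Z\varphi]\ge E[(\nu+\sigma Z)\,\mathrm{tp}(h)]-\eta\ge\pi\Psi-\beta-\eta.$$

Letting $N\to\infty$ completes the proof. □

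The construction can be realized with any Gaussian kernel. The vertices of a regular simplex with a suitable edge length have the same Gram matrix as the $v_i$. We project each $u_J$ onto the span of the $v_i$, and replace $e_{N+1}$ by a distant input.

### 3.3 The Effects of the Margins

Equation (9) says that the minimax ROC curve rises along a straight line of slope $1/\Psi$. For $\nu=0$ and $n\ge1$, a small tolerance $t$ at full detection requires about $n/(et)$ negatives.

For example, let $\rho=0.8$ and $\gamma=0.05$. The classical radius-margin quantity on the unit sphere is $(2/\gamma)^2=1600$, but $n=16$. With 1,000 negatives, the limit is about $0.59$ percent.

There is also a sharp transition at $\rho+\gamma=1$. Above this line, $\Psi=\nu$ even when $m=0$, so negatives are unnecessary. On or below it, $m=0$ gives $\Psi=1$, so a learner without negatives can guarantee nothing better than random guessing.

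## 4 Generalization Performance

We now construct a learner that attains $\Psi$. It subtracts from a pattern a convex combination of positives that resemble it, and works with the *residual*. The residual of a fresh positive will be almost orthogonal to any vector fixed in advance. In contrast, at most $n$ non-outlying negatives can have short, mutually almost orthogonal residuals.

Fix $0<\epsilon\le1$ and an integer $T\ge1$. Draw $T$ positives, choose $s$ uniformly from $\{1,\dots,T\}$, and call the first $s$ positives the *landmarks*. Let $p$ be the point of least norm in their convex hull, which is their hard-margin one-class SVM solution. Let $Q$ be the projection onto the orthogonal complement of their span. Put

$$R^2=1-\|p\|^2+\epsilon,\qquad u_0=\frac{\rho\,p}{\|p\|^2},\qquad C=\Big\{x:\langle p,x\rangle\ge\|p\|^2-\frac\epsilon4\Big\}. \tag{10}$$

The following three lemmas are proved in the Appendix.

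**Lemma 2.** *If $u$ satisfies (7), then almost surely $\|u_0\|\le1$, $\|u-u_0\|\le1$, and*

$$R^2\|u-u_0\|^2\le(1-\rho)^2+\epsilon.$$

**Lemma 3.** *With expectations taken over the landmarks,*

$$E\,D_+\{x\notin C\}\le\frac{64}{\epsilon^2T},\qquad E\sup_{\|v\|\le1}\int\langle Qx,v\rangle^2\,dD_+(x)\le\frac1{\sqrt T}.$$

**Lemma 4.** *Fix the landmarks and a vector $v$. Let $X,X_1,\dots,X_K$ be i.i.d. from any distribution on the unit sphere, and let $S=\mathrm{conv}\{X_i:\langle v,X_i\rangle\le\langle v,X\rangle\}$. With $\mathrm{dist}(X,\emptyset)=\infty$,*

$$\Pr\{X\in C,\ \mathrm{dist}(X,S)>R\}\le\frac{64}{\epsilon^2K}.$$

**Theorem 5.** *For every $m\ge0$ and $\beta>0$, there is an $\ell_0$ such that $\mathrm{fa}^*(\ell,m,\pi,\beta)\le\pi\Psi$ for all $\ell\ge\ell_0$ and all $\pi$.*

**Proof.** It suffices to treat $\pi=1$, since we may then replace $h$ by $\pi h$. Take $\epsilon=\Delta/(4(n+1))$, so that $\epsilon<\gamma$. The integers $K$, $T$, and $M$ are chosen in Step 4.

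*Step 1: The learner.* Partition the span of the landmarks into cubes of side $\epsilon/(4\sqrt T)$. Two patterns belong to the same *cell* if their projections onto the span fall in the same cube. There are at most $G=(10\sqrt T/\epsilon)^T$ nonempty cells. Draw further batches $B_0,\dots,B_m$, each of $M$ positives.

Suppose that a batch $B$ has at least $K$ points in the cell of a pattern $x$. Call the first $K$ of them the *mates* of $x$. Let $z$ be the point of their convex hull nearest to $x$, and put $r(x,B)=x-z$. Cubes are convex, so

$$\|r(x,B)-Q\,r(x,B)\|\le\epsilon/4. \tag{11}$$

The pair $(x,B)$ is a *candidate* if its residual is defined and has norm at most $R$. Two candidates are *linked* if the inner product of their residuals exceeds $\epsilon$. The classifier flags $x$ exactly when $(x,B_0)$ is a candidate that is linked to no candidate among $(y_1,B_1),\dots,(y_m,B_m)$.

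*Step 2: Few negatives are mutually unlinked.* Fix $u$ as in (7). Call a candidate $(y,B)$ *regular* if $\langle u,y\rangle\le\rho-\gamma$. Its residual $r=y-z$ has $\langle u,r\rangle\le-\gamma$, because $z$ is a convex combination of positives. The vector $u_0$ lies in the span of the landmarks, so (11) gives $|\langle u_0,r\rangle|\le\epsilon$. Thus

$$\langle u_0-u,r\rangle\ge\gamma-\epsilon.$$

Suppose that $k=n+1$ regular candidates are pairwise unlinked. The sum of their residuals has squared norm at most $kR^2+k(k-1)\epsilon$. The Cauchy–Schwarz inequality and Lemma 2 give

$$k(\gamma-\epsilon)^2\le\|u-u_0\|^2\big(R^2+(k-1)\epsilon\big)\le(1-\rho)^2+k\epsilon.$$

This implies $\Delta\le3k\epsilon$, contrary to the choice of $\epsilon$. Hence at most $n$ regular candidates can be pairwise unlinked.

*Step 3: The false-positive rate.* If $n=0$, there are no regular candidates, so $E\,\mathrm{fa}(h)\le\nu$. Assume $n\ge1$, and condition on the landmarks. Let $y_0$ be a test negative. The pairs $\omega_i=(y_i,B_i)$ are i.i.d., and we extend them to an infinite sequence.

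Let $A$ be the event that $\omega_0$ is a regular candidate. On $A$, let $d=d(\omega_0)$ be the probability that an independent pair is a regular candidate linked to $\omega_0$. The regular candidates in the sequence that are linked to no earlier regular candidate are pairwise unlinked. By Step 2, their expected number satisfies

$$\sum_{i\ge0}E[1_A(1-d)^i]=E[1_A/d]\le n. \tag{12}$$

In particular, $d>0$ almost surely on $A$.

The function $F(t)=t(1-t)^m$ is concave and increasing on $[0,1/(m+1)]$, and its maximum over $[0,1]$ is attained at $1/(m+1)$. Its tangent at $\sigma$ therefore dominates it on $[0,1]$. That is,

$$F(t)\le at+b,\qquad a=F'(\sigma)\in[0,1],\quad b=F(\sigma)-a\sigma\ge0.$$

Consequently, $(1-d)^m\le a+b/d$. Let $\nu'\le\nu$ be the outlier probability in (7), so that $\Pr(A)\le1-\nu'$. By (12),

$$\begin{aligned}\Pr\{y_0\text{ is flagged}\}&\le\nu'+E[1_A(1-d)^m]\le\nu'+a(1-\nu')+bn\\&\le\nu+a(1-\nu)+bn=\Psi+a(1-\nu-n\sigma).\end{aligned}$$

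If $n\sigma<1-\nu$, then $m\ge1$ and $\sigma=1/(m+1)$, so $a=0$. The last term thus always vanishes, and $E\,\mathrm{fa}(h)\le\Psi$.

*Step 4: The miss rate.* A test positive $X$ can be rejected for three reasons.

First, $B_0$ may contain fewer than $K$ points of its cell. Among the $M+1$ exchangeable points formed by $X$ and $B_0$, at most $GK$ lie in cells that hold $K$ or fewer of them. This event has probability at most $GK/M$.

For the other two reasons, extend $B_0$ to an infinite sequence, so that the mates exist almost surely. Given the landmarks and the cell of $X$, the point $X$ and its mates are i.i.d. from $D_+$ conditioned on that cell. In particular, given the landmarks alone, each has law $D_+$.

Second, the residual $r$ of $X$ may be longer than $R$. Lemma 4 with $v=0$, applied within each cell, and Lemma 3 bound this probability by $64/(\epsilon^2K)+64/(\epsilon^2T)$.

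Third, we may have $\langle r,v\rangle>\epsilon$ for some $v=r(y_i,B_i)$. Such a vector has $\|v\|\le2$, and it is independent of $X$ and its mates given the landmarks. By (11), we then have $\langle Qr,v\rangle>\epsilon/2$. Hence $|\langle QW,v\rangle|>\epsilon/4$ for some $W$ among $X$ and its mates. By Markov's inequality and Lemma 3, this has probability at most $64/(\epsilon^2\sqrt T)$ for each $W$ and each $i$.

Altogether,

$$E\,\mathrm{miss}(h)\le\frac{GK}{M}+\frac{64}{\epsilon^2}\Big(\frac1K+\frac1T+\frac{m(K+1)}{\sqrt T}\Big).$$

Choosing $K$, then $T$, then $M$ large makes this at most $\beta$, uniformly over the class. We take $\ell_0=T+(m+1)M$. □

The learner uses only inner products, and it needs the margins only to choose a small enough $\epsilon$. Its cost is the number of positives, which in this proof is exponential in a polynomial of $m$, $1/\epsilon$, and $1/\beta$.

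## 5 Performance Evaluation

We next measure efficient methods against this limit. All comparisons are analytical.

### 5.1 An Efficient Implementation

Consider the following setting, in which the negatives follow no distribution. The learner may draw positives from $D_+$ and maintains a classifier. An adversary, who sees everything drawn so far, submits patterns $y$ with $\langle u,y\rangle\le\rho-\gamma$, where $u$ is fixed and satisfies the first condition of (7) with $\|u\|\le1$. If $y$ is flagged, a *false alarm* occurs, and the learner sees $y$ and may revise its classifier.

**Theorem 6.** *For $0<\beta<1$, there is a learner that draws $O((n+1)^2/(\Delta^2\beta))$ positives, raises at most $n$ false alarms, and whose successive classifiers satisfy $E\max_j\mathrm{miss}(h_j)\le\beta$. Any learner with this miss guarantee and a bounded number of positives raises at least $(1-\beta)n$ false alarms in worst-case expectation.*

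**Proof.** Take $\epsilon=\Delta/2$, $T=\lceil128/(\epsilon^2\beta)\rceil$, and $K=(n+1)T$. Start from $u_0$ in (10).

At stage $j$, draw $K$ fresh positives. The classifier $h_j$ flags $x$ if $x$ is within distance $R$ of the convex hull of those fresh positives $x'$ with $\langle u_j,x'\rangle\le\langle u_j,x\rangle$. After a false alarm $y$, let $z$ be the nearest point of its hull, put $r=y-z$, and set

$$u_{j+1}=u_j-\frac{\gamma}{R^2}\,r.$$

We have $\langle u_j,r\rangle\ge0$, $\langle u,r\rangle\le-\gamma$, and $\|r\|\le R$. Expanding the square gives

$$\|u-u_{j+1}\|^2\le\|u-u_j\|^2-\gamma^2/R^2.$$

After $k$ false alarms, Lemma 2 yields $k\gamma^2\le(1-\rho)^2+\epsilon<(n+1)\gamma^2$. Hence $k\le n$.

The positives of stage $j$ are drawn after $u_j$ is determined, so Lemma 4 applies with $v=u_j$. Together with Lemma 3, it gives

$$E\max_j\mathrm{miss}(h_j)\le\frac{64}{\epsilon^2T}+\frac{64(n+1)}{\epsilon^2K}\le\beta.$$

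For the lower bound, use the random set $J$ of Theorem 1, and submit its patterns in random order. Given the past, each submitted index is uniform among those not yet drawn or submitted. It is therefore flagged with probability at least $1-\beta-O(1/N)$. Sum over the $n$ submissions and let $N\to\infty$. □

Each prediction solves one convex quadratic program in at most $K$ variables. For i.i.d. negatives with $\nu=0$, we may stop after a uniformly random number in $\{0,\dots,m\}$ of submissions. This gives $E\,\mathrm{fa}(h)\le n/(m+1)$, which is at most $e\Psi$ when $n\le m+1$.

### 5.2 Comparison with the ASVM

Relations (3) and (6) suggest that the ASVM should generalize once $\|w\|$ exceeds one. This holds without any assumption on the data.

**Theorem 7.** *For arbitrary distributions $D_+$ and $D_-$ on the unit sphere, the ASVM classifier $h$ satisfies*

$$E\big[\mathrm{fa}(h)\,1_{\{\|w\|>1\}}\big]\le\frac{\lfloor\mu L\rfloor+1+16\kappa(1+\kappa)}{m+1},$$

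$$E\big[\mathrm{miss}(h)\,1_{\{\|w\|>1\}}\big]\le\frac{\lfloor(\mu+\tau)L\rfloor+1+16(1+\kappa)^2}{\ell+1}.$$

**Proof.** *Step 1: Two balls.* Suppose that $\|w\|>1$. If $\gamma_w=0$, the optimal value of (4) and the inequality $U\ell\ge1$ would give

$$\|w\|^2\le\rho_w-U\ell(\rho_w-\|w\|)_+\le\|w\|,$$

which is impossible. So $\gamma_w>0$, and the solution also solves the relaxed problem. Since $\ell U>1+\kappa$, some positive has weight below $U$, and hence $\rho_w\le\|w\|$.

Define $R_+^2=1+\|w\|^2-2\rho_w\ge0$ and $R_-^2=R_+^2+2\gamma_w$. A unit vector with score $\rho_w$ is at distance $R_+$ from $w$, and one with score $\theta_w$ is at distance $R_-$. By (6),

$$R_+^2\le2\kappa\gamma_w,\qquad R_-^2\le2(1+\kappa)\gamma_w. \tag{13}$$

*Step 2: Leaving out a negative.* Draw $m+1$ negatives. Let $\bar w$, with weights $\bar a,\bar b$, solve the relaxed problem on this enlarged sample with the same $U$ and $\kappa$. Let $w$, with weights $a,b$, be the ASVM solution without $y_j$, and set $b_j=0$.

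Call $j$ *bad* if $\|w\|>1$ and $y_j$ is flagged. For such $j$, put $\xi=\langle w,y_j\rangle-\theta_w\ge\gamma_w/2$ and $\delta=\|w-\bar w\|$. The weights $a,b$ are feasible for the enlarged dual, so $\langle\bar w,\bar w-w\rangle\le0$. The two solutions have the same total weight in each class, and therefore

$$\delta^2\le\langle w,w-\bar w\rangle=\sum_i(a_i-\bar a_i)(\langle w,x_i\rangle-\rho_w)+\sum_i(b_i-\bar b_i)(\theta_w-\langle w,y_i\rangle).$$

By the optimality conditions in Section 2.2, every term except that of $y_j$ is nonpositive. Thus

$$\delta^2\le\bar b_j\,\xi. \tag{14}$$

*Step 3: Counting.* Set aside the $\lfloor\mu L\rfloor+1$ negatives nearest to $\bar w$, and let $j$ be a bad index not among them. At most $\kappa/U=\mu L$ negatives other than $y_j$ are closer than $R_-$ to $w$. So one of those set aside is at distance at least $R_-$ from $w$. The triangle inequality gives $\|y_j-w\|\ge R_--2\delta$, and hence

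$$2\xi=R_-^2-\|y_j-w\|^2\le4\delta R_-.$$

Combining this with (13) and (14), we obtain

$$\gamma_w/2\le\xi\le4R_-^2\bar b_j\le8(1+\kappa)\gamma_w\bar b_j.$$

So $\bar b_j\ge1/(16(1+\kappa))$. The weights $\bar b_j$ sum to $\kappa$, so at most $\lfloor\mu L\rfloor+1+16\kappa(1+\kappa)$ indices are bad. Each index is bad with probability $E[\mathrm{fa}(h)1_{\{\|w\|>1\}}]$, which proves the first bound.

*Step 4: Leaving out a positive.* Now enlarge the sample by one positive instead. Set aside the $\lfloor(\mu+\tau)L\rfloor+1$ positives farthest from $\bar w$. Suppose that another positive $x_j$ is rejected by the solution $w$ trained without it, and that $\|w\|>1$.

Put $\xi=\rho_w-\langle w,x_j\rangle\ge\gamma_w/2$ and $\lambda=\|x_j-w\|$. The arguments above give $\delta^2\le\bar a_j\xi$ and $\lambda\le R_++2\delta$. Thus $2\xi=\lambda^2-R_+^2\le4\delta\lambda$, and so $\xi\le4\lambda^2\bar a_j$. By (13), $\lambda^2=R_+^2+2\xi\le(4\kappa+2)\xi$. Hence $\bar a_j\ge1/(16(1+\kappa))$. These weights sum to $1+\kappa$, and the second bound follows. □

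The condition cannot be weakened even to $\|w\|\ge1$. If both classes are the same single point, then $\|w\|=1$ and $\mathrm{fa}(h)+\mathrm{miss}(h)=1$.

On $\mathcal P(\rho,\gamma,0)$, choose $\mu/\tau=\sqrt{n+1}$ and $(\mu+\tau)L<1$. By (3) and (5), $\|w\|\ge\langle u,w\rangle\ge\rho+\kappa\gamma>1$ almost surely. Therefore

$$E\,\mathrm{fa}(h)\le\frac{33(n+1)}{m+1},\qquad E\,\mathrm{miss}(h)\le\frac{65(n+1)}{\ell+1}. \tag{15}$$

For $1\le n\le m+1$, the ASVM is thus within a constant factor of the limit (9).

### 5.3 Comparison with Thresholding and Parameter Tuning

A standard SVM with an unregularized offset flags a set of the form

$$\Big\{s:\sum_i c_i\,k(s_i,s)\ge\theta\Big\},\qquad \sum_i c_i=0,\quad c\ne0, \tag{16}$$

where the $s_i$ are the training inputs. This remains true under any positive misclassification costs and any threshold. The next example rests on the fact that a wide Gaussian kernel makes the SVM linear [10].

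**Theorem 8.** *Fix $\ell,m\ge1$. Let the positive and negative inputs be uniform on the centered spheres of radii $1$ and $2$ in $\mathbb R^{\ell+m}$, and let $k(s,s')=e^{-q\|s-s'\|^2}$. For small $q$, this problem satisfies (7) with $\nu=0$ and $n=0$. Yet almost surely, as $q\to0$, every classifier (16) has either $\mathrm{fa}\ge1/2-o(1)$ or $\mathrm{tp}\le\mathrm{fa}+o(1)$, uniformly in $c$ and $\theta$.*

**Proof.** Let $u$ be the image of the input $0$. Then $\rho=e^{-q}$ and $\rho-\gamma=e^{-4q}$. Thus $\rho+\gamma=1+2q+O(q^2)>1$ for small $q$.

Normalize $\sum_i|c_i|=1$. On both spheres, uniformly in $c$,

$$\frac1q\sum_ic_ik(s_i,s)=2\Big\langle\sum_ic_is_i,\,s\Big\rangle-\sum_ic_i\|s_i\|^2+O(q).$$

The training inputs are almost surely linearly independent, so $\|\sum_ic_is_i\|$ is bounded away from zero. The rates of (16) are therefore within $o(1)$ of those of a half-space. If that half-space contains the origin, its false-positive rate is at least $1/2$. Otherwise, it contains $2s$ whenever it contains $s$, so its true-positive rate is at most its false-positive rate. □

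On the same problem, the ASVM with $\mu=\tau<1/(2L)$ satisfies (15) with $n=0$ for every small $q$. This separation concerns a fixed kernel, and it does not exclude repairing the SVM by a search over $q$.

## 6 Conclusions

We have determined the minimax false-positive rate that a core-margin and a class-margin provide when positives are plentiful. It is a missing mass on $\lfloor(1-\rho)^2/\gamma^2\rfloor$ atoms, and the same integer counts the unavoidable false alarms against adversarial negatives. A weighted sum of the two margins controls this integer, which explains the form of the ASVM objective and identifies $(\mu/\tau)^2$ as a capacity.

Two questions remain open. We do not know whether polynomially many positives suffice to attain $\Psi$ exactly. We also do not know the exact limit when some positives lie outside the core, although Theorem 7 applies in that case.

## Appendix A

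### A.1 Proof of Lemma 2

Let $c=\|p\|$. Since $p$ is a convex combination of positives, $\langle u,p\rangle\ge\rho$. Hence $\rho\le c\le1$ and $\|u_0\|=\rho/c\le1$. Also,

$$\|u-u_0\|^2=\|u\|^2-\frac{2\rho\langle u,p\rangle}{c^2}+\frac{\rho^2}{c^2}\le1-\frac{\rho^2}{c^2}.$$

The last claim follows from

$$(1-c^2)\Big(1-\frac{\rho^2}{c^2}\Big)=(1-\rho)^2-\Big(c-\frac\rho c\Big)^2\le(1-\rho)^2.\qquad\square$$

### A.2 Proof of Lemma 3

Let $X,X_1,X_2,\dots$ be i.i.d. from $D_+$, and let $p_s,Q_s,C_s$ be built from $X_1,\dots,X_s$.

If $X_{s+1}\notin C_s$, then for $t=\epsilon/16$,

$$\|p_{s+1}\|^2\le\|p_s+t(X_{s+1}-p_s)\|^2\le\|p_s\|^2-\frac{t\epsilon}2+4t^2=\|p_s\|^2-\frac{\epsilon^2}{64}.$$

The sequence $\|p_s\|^2$ is nonincreasing and lies in $[0,1]$, so this happens at most $64/\epsilon^2$ times. Averaging over $s\le T$ gives the first bound.

For the second bound, let $A_s=\int Q_sx\otimes Q_sx\,dD_+(x)$. The supremum in the lemma is the operator norm of $A_s$, which is at most its Hilbert–Schmidt norm. Since $\|Q_sX_{s+1}\|\le1$,

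$$E\|A_s\|_{HS}^2=E\langle Q_sX,Q_sX_{s+1}\rangle^2\le E\|Q_sX\|^2-E\|Q_{s+1}X\|^2.$$

The right-hand sides sum to at most $1$. Averaging over $s\le T$ and applying the Cauchy–Schwarz inequality completes the proof. □

### A.3 Proof of Lemma 4

Order the $K+1$ points by increasing $\langle v,\cdot\rangle$, breaking ties at random. Call a point *exposed* if it lies in $C$ and is farther than $R$ from the convex hull of its predecessors. The event in the lemma implies that $X$ is exposed. By exchangeability, it suffices to show that at most $64/\epsilon^2$ points are exposed.

Let $g_1,\dots,g_k$ be the exposed points in order, and let $\bar g_i$ be the mean of the first $i$. Then $\|g_i-\bar g_{i-1}\|>R$ for $i\ge2$. Membership in $C$ gives $\|g_i-p\|^2\le R^2-\epsilon/2$. The updating formula for a sum of squared deviations yields

$$R^2\sum_{i=1}^k\Big(1-\frac1i\Big)\le\sum_{i=2}^k\Big(1-\frac1i\Big)\|g_i-\bar g_{i-1}\|^2=\sum_{i=1}^k\|g_i-\bar g_k\|^2\le\sum_{i=1}^k\|g_i-p\|^2\le k\Big(R^2-\frac\epsilon2\Big).$$

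Since $R^2\le2$ and $\sum_{i\le k}1/i\le2\sqrt k$, we obtain $k\epsilon/2\le4\sqrt k$. Hence $k\le64/\epsilon^2$. □
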